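\documentclass[12pt]{article}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\A{\mathcal{A}}
\newcommand\F{\mathcal{F}}
\newcommand\eps{\varepsilon}
\newcommand\sd{\mathbin{\triangle}}
\newcommand\abs[1]{|#1|}
\newcommand{\inner}[2]{\langle#1,#2\rangle}
\newcommand\norm[1]{\|#1\|}

\title{Optimal moduli of continuity of descent directions
  for multiobjective optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The multiobjective steepest descent direction is H\"older continuous with
  exponent $1/2$, uniformly in the number of variables and of objectives.
  We determine how much regularity, in the same uniform sense, can be gained
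  by using other descent directions.
  For objectives with $L$-Lipschitz gradients, we construct a direction which
  is steepest up to a relative error $\sigma$ and is Lipschitz continuous with
  a constant of the optimal order $L/\sqrt\sigma$.
  It is the limit of a linearly convergent first order iteration.
  Passing to the limit is necessary: no deterministic, translation invariant
  procedure which obtains sufficient descent from a bounded number of
  evaluations of the objectives and of their derivatives has an exponent
  larger than $1/2$.
  For directions given by convex combinations of the gradients, the optimal
  modulus of continuity is $t\sqrt{\log(1/t)}$.
\end{abstract}

\section{Introduction}

A multiobjective optimization (MO) problem asks for points at which none of
$m$ given functions of $n$ variables can be decreased without increasing
another one. \emph{Descent methods} look for these Pareto optimal points by
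moving along directions in which all the objectives decrease. The basic choice
is the steepest descent direction of Mukai~\cite{Mukai} and of Fliege and
Svaiter~\cite{FS}, which is the opposite of the shortest convex combination of
the gradients. It is seldom needed exactly, since the convergence theory
allows a fixed relative error $\sigma$ in its computation~\cite{FS,GS}.

For one objective with a Lipschitz gradient, the steepest descent direction is
Lipschitz continuous. For several objectives this is false.
Svaiter~\cite{Svaiter} proved that the direction is H\"older continuous with
exponent $1/2$, with a constant independent of $n$ and $m$, and that the
exponent is optimal. H\"older continuity and the failure of Lipschitz
continuity also appear in the work of Attouch, Garrigos and
Goudou~\cite{AG,AGG} on the associated differential equation, to which the
Cauchy--Lipschitz theorem therefore does not apply. The same exponent enters
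the analysis of stochastic multi-gradient methods~\cite{CFYC}. Lipschitz
estimates are known when the gradients are linearly or affinely
independent~\cite{AG,HC}, with constants which blow up as the gradients become
dependent. They are also known for regularized weights~\cite{Fer}, which need
not yield descent directions.

In this work we ask whether the exponent $1/2$ is a defect of one particular
direction or of multiobjective descent itself. As in~\cite{Svaiter}, we look
for estimates which are uniform in $n$ and $m$ and assume neither convexity
nor nondegeneracy. The answer has three parts.
\begin{enumerate}
\item If the gradients are $L$-Lipschitz, an explicit strongly convex
  subproblem yields a $\sigma$-approximate steepest descent direction with
  Lipschitz constant $L\sqrt{2/\sigma}$. This is optimal up to an absolute
  factor. The direction can be computed with relative error $\eps$ from
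  $O(\log(1/\eps))$ evaluations of the objectives and of their gradients
  (Section~\ref{sec:lip}).
\item With a bounded number of evaluations, the exponent $1/2$ can not be
  improved. This holds for every deterministic, translation invariant
  procedure which gives sufficient descent, even if it chooses its evaluation
  points adaptively and uses derivatives of all orders
  (Section~\ref{sec:finite}).
\item If the approximate direction has to be the opposite of a convex
  combination of the gradients, and no limit is put on its computation, the
  optimal modulus of continuity is $t\sqrt{\log(1/t)}$
  (Section~\ref{sec:comp}).
\end{enumerate}
The lower bounds in items 2 and 3 use nonconvex problems with large $n$ and
$m$. An earlier obstruction of a related kind is that Lipschitz selectors of
convex bodies, such as the Steiner point, have constants which grow with the
dimension; see~\cite{PY}. Such results concern functions of a single convex
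set, and do not cover procedures which inspect the objectives at several
points.

\section{Basic Definitions and Results}

Throughout, $f=(f_1,\dots,f_m):\R^n\to\R^m$, and we assume that
\begin{description}
\item[A1] each $f_i$ is differentiable;
\item[A2] each $\nabla f_i$ is $L$-Lipschitz continuous on $\R^n$, where $L>0$.
\end{description}
Let $U(x)$ be the convex hull of $\nabla f_1(x),\dots,\nabla f_m(x)$, and let
\[
  \phi_x(v)=\max_{i}\inner{\nabla f_i(x)}{v}.
\]
The function $\phi_x$ is sublinear, and $v$ is a descent direction at $x$ if
$\phi_x(v)<0$.

\begin{definition}[Mukai~\cite{Mukai}, Fliege \& Svaiter~\cite{FS}]
  The steepest descent direction $\Lambda f(x)$ is the minimizer of
  $v\mapsto\phi_x(v)+\frac12\norm v^2$, and $\theta_f(x)$ is the minimal
  value.
\end{definition}

\begin{proposition}[{\cite[Section 2 and proof of Theorem 3.1]{Svaiter}}]
  \label{pr:known}
  The vector $-\Lambda f(x)$ is the minimal norm element of $U(x)$,
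  $\theta_f(x)=-\frac12\norm{\Lambda f(x)}^2$, and
  $\phi_x(\Lambda f(x))=-\norm{\Lambda f(x)}^2$. Moreover,
  \[
    \norm{\Lambda f(y)-\Lambda f(z)}^2\le
    L\norm{y-z}\bigl(\norm{\Lambda f(y)}+\norm{\Lambda f(z)}\bigr).
  \]
\end{proposition}

\begin{definition}[Gra\~na Drummond \& Svaiter~\cite{GS}]
  Let $0\le\sigma<1$. A vector $v$ is a \emph{$\sigma$-approximate} steepest
  descent direction at $x$ if
  \[
    \phi_x(v)+\tfrac12\norm v^2\le(1-\sigma)\theta_f(x).
  \]
  It is \emph{scalarization compatible} if $-v\in U(x)$.
\end{definition}

The left hand side above is $1$-strongly convex in $v$. Hence a
$\sigma$-approximate direction satisfies
\begin{equation}\label{eq:approx}
  \norm{v-\Lambda f(x)}\le\sqrt\sigma\,\norm{\Lambda f(x)},\qquad
  \phi_x(v)\le-\frac{1-\sigma}2\norm{\Lambda f(x)}^2 .
\end{equation}

We will use two extension theorems. Kirszbraun's theorem~\cite{Kir} says that a
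Lipschitz map from a subset of a Euclidean space into another Euclidean space
extends to the whole space with the same constant. The second one is the
following.

\begin{theorem}[{Wells~\cite{Wells}; see also~\cite[Theorem 3.4]{ALM}}]
  \label{th:wells}
  Let $X\subseteq\R^n$, $c:X\to\R$, $g:X\to\R^n$ and $M>0$. Suppose that, for
  all $x,y\in X$,
  \[
    c(y)-c(x)-\tfrac12\inner{g(x)+g(y)}{y-x}\le
    \frac M4\norm{x-y}^2-\frac1{4M}\norm{g(x)-g(y)}^2 .
  \]
  Then $c$ extends to a function on $\R^n$ whose gradient is $M$-Lipschitz and
  coincides with $g$ on $X$.
\end{theorem}

Suppose, as in~\cite{Svaiter}, that the gradients are $L$-Lipschitz only on a
convex set $W$. Expanding $f_i$ from $x$ and from $y$ to their midpoint bounds
the left hand side above by $\frac L4\norm{x-y}^2$ on $W$, so the theorem
applies with $M=2L$. Thus the global form of \textbf{A2} costs at most a
factor $2$ in our continuity estimates.

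\section{Lipschitz continuity of an approximate MO steepest descent direction}
\label{sec:lip}

We change the subproblem which defines $\Lambda f(x)$ in two ways. Directional
derivatives are replaced by difference quotients, and the point where these
are taken becomes a variable $p$, tied to $x$ by a quadratic penalty. The
second device is in the spirit of the regularization of Lasry and
Lions~\cite{LL}. For $0<\sigma\le1/2$ let
\[
  \tau=\frac{\sigma}{2L(1-\sigma)},\qquad
  D_i(p,v)=\frac{f_i(p+\tau v)-f_i(p-\tau v)}{2\tau},
\]
and define, for $p,v\in\R^n$,
\begin{equation}\label{eq:J}
  J_x(p,v)=\max_i D_i(p,v)+\frac{1+L\tau}2\norm v^2+\frac L\tau\norm{p-x}^2 .
\end{equation}

\begin{theorem}\label{th:lip}
  The function $J_x$ is strongly convex. Let $V_\sigma(x)$ be the
  $v$-component of its minimizer. Then
  \begin{enumerate}
  \item $V_\sigma(x)$ is a $\sigma$-approximate steepest descent direction at
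    $x$;
  \item $\norm{V_\sigma(y)-V_\sigma(z)}\le L\sqrt{2/\sigma}\,\norm{y-z}$ for
    all $y,z\in\R^n$.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Write $\zeta=(p,v)$ and let
  \[
    Q(\zeta)=\frac L{4\tau}\bigl(\norm{p+\tau v}^2+\norm{p-\tau v}^2\bigr)
    =\frac L{2\tau}\norm p^2+\frac{L\tau}2\norm v^2 .
  \]
  It follows from \textbf{A2} that
  \begin{equation}\label{eq:taylor}
    \abs{D_i(\zeta')-D_i(\zeta)-D_i'(\zeta)(\zeta'-\zeta)}\le Q(\zeta'-\zeta).
  \end{equation}
  In particular $D_i+Q$ is convex. Since
  \[
    J_x(p,v)=\max_i\bigl(D_i(p,v)+Q(p-x,v)\bigr)
    +\frac L{2\tau}\norm{p-x}^2+\frac12\norm v^2,
  \]
  $J_x$ is $1$-strongly convex with respect to the norm given by
  $\norm\zeta_*^2=\frac L\tau\norm p^2+\norm v^2$.

  Taking $\zeta=(x,0)$ in \eqref{eq:taylor} we get
  $\abs{D_i(p,v)-\inner{\nabla f_i(x)}v}\le Q(p-x,v)$. As
  $1+2L\tau=1/(1-\sigma)$, this yields
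  \begin{equation}\label{eq:sandwich}
    J_x(p,v)\ge\phi_x(v)+\frac12\norm v^2,\qquad
    J_x(x,v)\le\phi_x(v)+\frac{\norm v^2}{2(1-\sigma)} .
  \end{equation}
  The second inequality, with $v=(1-\sigma)\Lambda f(x)$, shows that
  $\min J_x\le(1-\sigma)\theta_f(x)$. The first one then gives item 1.

  For later use we prove item 2 with an additional parameter. Let
  $V_\sigma(x,w)$ be the direction obtained from the objectives
  $f_i+\inner w\cdot$. The corresponding function \eqref{eq:J} is
  $J_x(p,v)+\inner wv$. Let $(p,v)$ and $(p',v')$ be its minimizers for the
  data $(y,w)$ and $(z,w')$. Adding the two inequalities given by strong
  convexity at these minimizers we obtain
  \[
    \frac L\tau\norm{p-p'}^2+\norm{v-v'}^2\le
    \frac{2L}\tau\inner{p-p'}{y-z}-\inner{w-w'}{v-v'} .
  \]
  Since $2\inner{p-p'}{y-z}-\norm{p-p'}^2\le\norm{y-z}^2$,
  \begin{equation}\label{eq:key}
    \norm{v-v'}^2+\inner{w-w'}{v-v'}\le
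    \frac{2(1-\sigma)}\sigma L^2\norm{y-z}^2 .
  \end{equation}
  Item 2 is the case $w=w'=0$.
\end{proof}

Consequently, the equation $\dot x=V_\sigma(x)$ has a unique global solution
for each initial point, and its flow at time $s\ge0$ has Lipschitz constant at
most $\exp(sL\sqrt{2/\sigma})$. By \eqref{eq:approx}, its equilibria are the
Pareto critical points, that is, the zeros of $\Lambda f$, and every objective
decreases at a rate of at least $\frac{1-\sigma}2\norm{\Lambda f(x)}^2$.

Next we compute $V_\sigma(x)$ by the gradient method for minimax problems
(cf.~\cite[Section 2.3]{Nes}). Let $\zeta_0=(x,0)$. Let
$\zeta_{k+1}=(p_{k+1},v_{k+1})$ minimize the function $J^k_x$ obtained from
\eqref{eq:J} by replacing each $D_i(\zeta)$ with
\[
  D_i(\zeta_k)+D_i'(\zeta_k)(\zeta-\zeta_k)+Q(\zeta-\zeta_k).
\]
Each step evaluates $f$ and its Jacobian at two points and solves a convex
quadratic program with $m$ linear constraints.

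\begin{proposition}\label{pr:alg}
  For all $k\ge1$,
  \begin{gather*}
    \norm{v_k-V_\sigma(x)}\le(2/3)^{k/2}\norm{\Lambda f(x)},\\
    \phi_x(v_k)+\tfrac12\norm{v_k}^2\le
    \bigl(1-(2/3)^k\bigr)(1-\sigma)\theta_f(x).
  \end{gather*}
\end{proposition}

\begin{proof}
  By \eqref{eq:taylor} and $L\tau\le1$ we have
  $J_x\le J_x^k\le J_x+\norm{\cdot-\zeta_k}_*^2$. Let $\zeta^*$ minimize
  $J_x$. Evaluating $J^k_x$ at $\frac23\zeta_k+\frac13\zeta^*$ and using strong
  convexity,
  \[
    J_x(\zeta_{k+1})\le\tfrac23J_x(\zeta_k)+\tfrac13J_x(\zeta^*)
    -\tfrac19\norm{\zeta_k-\zeta^*}_*^2+\tfrac19\norm{\zeta_k-\zeta^*}_*^2 .
  \]
  Since $J_x(\zeta_0)=0$, it follows that
  \[
    \tfrac12\norm{\zeta_k-\zeta^*}_*^2\le J_x(\zeta_k)-J_x(\zeta^*)
    \le-(2/3)^kJ_x(\zeta^*).
  \]
  To finish, use \eqref{eq:sandwich} and
  $\theta_f(x)\le J_x(\zeta^*)\le(1-\sigma)\theta_f(x)$.
\end{proof}

The example of~\cite{AGG,Svaiter} shows that the constant in
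Theorem~\ref{th:lip} has the right order.

\begin{proposition}\label{pr:sigma}
  Let $f_1(r,s)=(r^2+s^2)/2$ and $f_2(r,s)=r$, so that $L=1$. For
  $0<\sigma\le1/2$, every field $v$ of $\sigma$-approximate steepest descent
  directions has Lipschitz constant at least $1/(8\sqrt\sigma)$.
\end{proposition}

\begin{proof}
  Here $\norm{\Lambda f}\le\norm{\nabla f_2}=1$. If $\sigma<1/16$, take
  $t\in(0,\pi/2)$ with $\sin t=4\sqrt\sigma$, and let
  $y=(\cos^2t,\cos t\sin t)$ and $z=(1,\cos t\sin t)$. As computed
  in~\cite{Svaiter}, $\Lambda f(y)=-y$ and $\Lambda f(z)=-(1,0)$. Thus
  $\norm{y-z}=16\sigma$ and $\norm{\Lambda f(y)-\Lambda f(z)}=4\sqrt\sigma$,
  and \eqref{eq:approx} gives $\norm{v(y)-v(z)}\ge2\sqrt\sigma$. If
  $\sigma\ge1/16$, then \eqref{eq:approx} gives $v(0,0)=0$ and
  $\norm{v(1,0)}\ge1-\sqrt\sigma\ge1/(8\sqrt\sigma)$.
\end{proof}

\section{H\"older continuity of directions computed from finitely many
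  evaluations}
\label{sec:finite}

By Proposition~\ref{pr:alg}, $2k$ evaluations give a descent direction which
satisfies the Lipschitz estimate up to an additive error exponentially small
in $k$. We now show that some error of this kind is unavoidable: at small
scales, any procedure with a bounded number of evaluations is, up to a
constant, as irregular as steepest descent.

For a $C^\infty$ map $g$ on $\R^n$, scalar or vector valued, let $\abs g_0$,
$\abs g_1$ and $\abs g_2$ be the suprema, over all points and all components,
of $\abs{g_i}$, $\norm{\nabla g_i}$ and the operator norm of $\nabla^2g_i$. For
$0<t\le1$ let
\[
  [g]=\abs g_1+\abs g_2,\qquad
  \norm g_{(t)}=t^{-2}\abs g_0+t^{-1}\abs g_1+\abs g_2 .
\]
Then $[g]\le\norm g_{(1)}\le\norm g_{(t)}\le t^{-2}\norm g_{(1)}$. Let $\F$ be
the class of all $C^\infty$ maps $f:\R^n\to\R^m$ with $[f]\le1$, where $n$ and
$m$ are arbitrary. The next definition describes a deterministic algorithm
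with a local oracle, in the sense of Nemirovsky and Yudin~\cite{NY}.

\begin{definition}\label{df:rule}
  A \emph{rule with $N$ calls} assigns to each $f\in\F$ query points
  $q_1(f),\dots,q_N(f)\in\R^n$ and an output $q_{N+1}(f)=\A(f)\in\R^n$, subject
  to the following condition for $l=0,\dots,N$. If $g\in\F$ has the same $n$
  and $m$ as $f$ and coincides with $f$ near $q_1(f),\dots,q_l(f)$, then
  $q_{l+1}(g)=q_{l+1}(f)$. The direction given by the rule at $x$ is
  $d_f(x)=\A(f(x+\cdot))$, and the \emph{modulus} of the rule is
  \[
    \omega(t)=\sup\{\norm{d_f(y)-d_f(z)}\;:\;f\in\F,\ \norm{y-z}\le t\}.
  \]
\end{definition}

A call may return derivatives of all orders, and the query points may be
anywhere and may depend discontinuously on the previous answers. The only
symmetry we impose is contained in the formula for $d_f(x)$: the rule does not
depend on the position of the origin. Steepest descent is a rule with one
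call, and its modulus is at most $\sqrt{2t}$ by Proposition~\ref{pr:known}.

\begin{theorem}\label{th:finite}
  Let $N\ge1$ and $\kappa>0$. Suppose that a rule with $N$ calls satisfies the
  sufficient descent condition
  \begin{equation}\label{eq:suff}
    \phi_x(d_f(x))\le-\kappa\norm{\Lambda f(x)}^2\qquad
    \text{for all }f\in\F\text{ and all }x .
  \end{equation}
  Then $\liminf_{t\to0^+}\omega(t)/\sqrt t>0$.
\end{theorem}

By \eqref{eq:approx}, the theorem covers $\sigma$-approximate directions for
every $\sigma<1$. In the proof, the objectives encode a random set $S$ of
coordinates, and sufficient descent forces the output to be correlated with
$S$. Changing $S$ in a fraction $\beta$ of the coordinates changes the
gradients by $O(\beta)$, while a correlated output should change by about
$\sqrt\beta$. This is the mismatch between the $\ell_1$ and $\ell_2$ metrics on
a cube exploited by Enflo~\cite{Enflo}. We use it to show that, if $\omega$
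were smaller than stated, the output would be uncorrelated with the last
answer, then with the previous one, and so on down to the first.

The first lemma converts continuity in $x$ into continuity in $f$.

\begin{lemma}\label{lm:hidden}
  There is $C_0\ge1$, depending only on $N$, with the following property. If
  $f,g:\R^n\to\R^m$ are $C^\infty$, both are independent of some coordinate
  $\xi$, $0<t\le1$, and $[f]+C_0\norm g_{(t)}\le1$, then
  $\norm{\A(f+g)-\A(f)}\le\omega(t)$.
\end{lemma}

\begin{proof}
  Both $f$ and $f+g$ are in $\F$. Let $Y$ and $Y'$ be the sets of
  $\xi$-coordinates of their query points, and let $\delta=t/(3N^2)$. The set
  $Y-Y'$ has at most $N^2$ elements, so there is $t'\in[0,t]$ such that the
  distance between $Y$ and $Y'+t'$ is at least $\delta$. Mollify, at scale
  $\delta/4$, the indicator function of the $\delta/2$-neighborhood of $Y'+t'$.
  This gives a smooth $\chi:\R\to[0,1]$ which is $0$ near $Y$ and $1$ near
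  $Y'+t'$, with $\abs\chi_1=O(1/\delta)$ and $\abs\chi_2=O(1/\delta^2)$. By the
  product rule, $[\chi(\xi)g]\le C_0\norm g_{(t)}$ for a suitable $C_0$, so
  $F=f+\chi(\xi)g\in\F$.

  Let $e$ be the unit vector of the coordinate $\xi$. The map $F$ coincides
  with $f$ near the query points of $f$, and $F(t'e+\cdot)$ coincides with
  $f+g$ near the query points of $f+g$. Hence $d_F(0)=\A(f)$ and
  $d_F(t'e)=\A(f+g)$.
\end{proof}

For a positive integer $k$, we take the variables to be
\[
  (u,r,\xi_1,\dots,\xi_{N+1})\in\R^k\times\R\times\R^{N+1}=\R^n
\]
and index the objectives by $i=(i_1,\dots,i_k)\in\{-1,1\}^k$. Let
$S\subseteq\{1,\dots,k\}$ be nonempty. For a scalar function $p$ on $\R^n$
define the map $p_S:\R^n\to\R^m$, and define the linear functional $a_S$ on
$\R^n$, by
\[
  (p_S)_i=\Bigl(\frac1k\sum_{j\in S}i_j\Bigr)p,\qquad
  a_S(u,r,\xi)=\frac{\sqrt k}{\abs S}\sum_{j\in S}u_j .
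\]
For disjoint sets, $p_{S\cup B}=p_S+p_B$. If $\abs S=\alpha k$, then
\begin{equation}\label{eq:norms}
  \norm{p_S}_{(t)}\le\alpha\norm p_{(t)},\qquad\norm{a_S}=\alpha^{-1/2}.
\end{equation}
If $S$ is uniformly distributed among the subsets of $I$ of a given size, then
$\E\,a_S=a_I$.

Let $f\in\F$, let $p$ be a scalar $C^\infty$ function, and suppose that $p$
vanishes near $q_1(f),\dots,q_l(f)$. We say that the pair $(f,p)$ has
\begin{itemize}
\item \emph{order $2l$} if $f$ and $p$ depend only on
  $u,r,\xi_1,\dots,\xi_l$;
\item \emph{order $2l+1$} if $l<N$, $f$ and $p$ depend only on
  $u,r,\xi_1,\dots,\xi_{l+1}$, and $p(q_{l+1}(f))=0$.
\end{itemize}
The coordinate $\xi_{N+1}$ is reserved for applications of
Lemma~\ref{lm:hidden}.

\begin{lemma}\label{lm:bias}
  Suppose that $\liminf_{t\to0^+}\omega(t)/\sqrt t=0$. Let
  $h\in\{0,\dots,2N\}$, let $\alpha,\gamma>0$ be rational with
  $\alpha+\gamma\le1$, and let $0<\eps<1$. There is a positive integer $k_0$,
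  with $\alpha k_0$ and $\gamma k_0$ integers, such that the following holds
  for every multiple $k$ of $k_0$. If $I\subseteq\{1,\dots,k\}$ has
  $(\alpha+\gamma)k$ elements, $(f,p)$ has order $h$, and
  \begin{equation}\label{eq:budget}
    [f]+\alpha\norm p_{(1)}\le1-\eps,
  \end{equation}
  then
  \[
    b:=\E\,(a_S-a_{I\setminus S})\bigl(\A(f+p_S)\bigr)
    \quad\text{satisfies}\quad\abs b\le\eps,
  \]
  where $S$ is a uniformly random subset of $I$ with $\alpha k$ elements.
\end{lemma}

\begin{proof}
  We use downward induction on $h$. If $h=2N$, then $\A(f+p_S)=\A(f)$ and
  $\E\,a_S=\E\,a_{I\setminus S}$, so $b=0$. Let $h<2N$, let
  $l=\lfloor h/2\rfloor$, and assume the lemma for $h+1$.

  \emph{Choice of the parameters.} Fix a compactly supported $C^\infty$
  function $\psi:\R\to\R$ which is the identity near $0$. For $0<t\le1$ and
  $c\in\R$ define
  \[
    \tilde p=t\,\psi(p/t),\qquad
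    p^0=\frac{\sin(\xi_{l+1}-c)}{\sin t}\,p,\qquad
    p^1=\Bigl(\frac{\sin(\xi_{l+1}-c+t)}{\sin t}-1\Bigr)p .
  \]
  By \eqref{eq:budget}, $\norm p_{(1)}\le1/\alpha$. The chain and product rules
  give a constant $C$, depending only on $\alpha$, such that
  \begin{equation}\label{eq:C}
    \norm p_{(1)},\ \norm{\tilde p}_{(t)},\ \norm{p^0}_{(1)},\
    \norm{p^1}_{(1)}\ \le\ C/t .
  \end{equation}
  As $\omega$ is nondecreasing, our hypothesis implies $\omega(0^+)=0$. Choose
  $s\in(0,1]$ with
  \begin{equation}\label{eq:s}
    \bigl(\alpha^{-1/2}+(\gamma/2)^{-1/2}\bigr)\omega(s)\le\eps/4,
  \end{equation}
  and let $\lambda=\eps s^2/(6CC_0)$. Using the hypothesis again, choose
  $t\in(0,1]$ with $\lambda t\le\gamma/2$ and
  \begin{equation}\label{eq:t}
    \bigl(\alpha^{-1/2}+(\lambda t/2)^{-1/2}\bigr)\omega(t)\le\eps/4 .
  \end{equation}
  Take a rational $\beta\in[\lambda t/2,\lambda t]$. Then
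  \begin{equation}\label{eq:beta}
    \beta\,\frac Ct\le\frac{\eps s^2}{6C_0}\le\frac\eps6 .
  \end{equation}
  Let $k_0$ be a common multiple of the integers given by the induction
  hypothesis for the triples $(\beta,\alpha,\eps/4)$ and
  $(\beta,\gamma-\beta,\eps/4)$. None of these choices depends on $k$, $I$, $f$
  or $p$.

  Now let $k,I,f,p$ be as in the statement, and write $q_j=q_j(f)$. Take a
  uniformly random partition of $I$ into sets $S,B,T$ of sizes $\alpha k$,
  $\beta k$ and $(\gamma-\beta)k$, and let $v=\A(f+p_S)$. Conditioning on $S$
  we see that
  \begin{equation}\label{eq:b}
    b=\E\,(a_S-a_B)(v)=\E\,(a_S-a_T)(v).
  \end{equation}
  Let $f'$ be either $f+p_S$ or $f+p_{S\cup B}$, and let $p'$ be any of
  $\tilde p-p$, $p^0$, $p^1$. From \eqref{eq:norms}, \eqref{eq:budget},
  \eqref{eq:C} and \eqref{eq:beta} we get
  \begin{gather}
    [f']+\beta\norm{p'}_{(1)}\le1-\eps/2,\label{eq:room1}\\
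    [f+p_S]+C_0\max\bigl\{\norm{\tilde p_B}_{(t)},\norm{p^0_B}_{(s)}\bigr\}\le1.
    \label{eq:room2}
  \end{gather}
  Moreover $f'=f$ near $q_1,\dots,q_l$, so the first $l+1$ query points of $f'$
  are $q_1,\dots,q_{l+1}$.

  \emph{The case $h=2l+1$.} Let
  \[
    \tilde v=\A(f+p_S+\tilde p_B)=\A\bigl(f+p_{S\cup B}+(\tilde p-p)_B\bigr).
  \]
  By \eqref{eq:room2} and Lemma~\ref{lm:hidden},
  $\norm{v-\tilde v}\le\omega(t)$. So
  $\abs{(a_S-a_B)(v-\tilde v)}\le\eps/4$, by \eqref{eq:norms} and
  \eqref{eq:t}. The function $\tilde p-p$ vanishes in a neighborhood of every
  zero of $p$, and hence near $q_1,\dots,q_{l+1}$. Thus
  $(f+p_{S\cup B},\tilde p-p)$ has order $h+1$. Given $S\cup B$, the set $B$ is
  a uniformly random subset of it of size $\beta k$. By \eqref{eq:room1} the
  induction hypothesis applies, and gives
  $\abs{\E\,(a_B-a_S)(\tilde v)}\le\eps/4$. In view of \eqref{eq:b},
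  $\abs b\le\eps/2$.

  \emph{The case $h=2l$.} Let $c$ be the $\xi_{l+1}$-coordinate of $q_{l+1}$,
  let $e$ be the unit vector of this coordinate, and let $F=f+p_S+p^0_B\in\F$.
  Since $f$ and $p$ do not depend on $\xi_{l+1}$,
  \[
    F(te+\cdot)=f+p_{S\cup B}+p^1_B .
  \]
  Let $v^0=d_F(0)$ and $v^1=d_F(te)$. Then $\norm{v^0-v^1}\le\omega(t)$ by the
  definition of $\omega$, and $\norm{v-v^0}\le\omega(s)$ by \eqref{eq:room2} and
  Lemma~\ref{lm:hidden}. By \eqref{eq:b},
  \begin{align*}
    b={}&\E\,(a_S-a_T)(v-v^0)+\E\,(a_S-a_B)(v^0-v^1)\\
        &+\E\,(a_S-a_B)(v^1)+\E\,(a_B-a_T)(v^0).
  \end{align*}
  The first two terms are at most $\eps/4$ in absolute value, by
  \eqref{eq:norms}, \eqref{eq:s} and \eqref{eq:t}. The functions $p^0$ and
  $p^1$ vanish near $q_1,\dots,q_l$ and at $q_{l+1}$, so
  $(f+p_{S\cup B},p^1)$ and $(f+p_S,p^0)$ have order $h+1$. They satisfy
  \eqref{eq:room1}. Apply the induction hypothesis to the first pair, given
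  $S\cup B$, with $B$ a random subset of $S\cup B$. Apply it to the second
  pair, given $S$, with $B$ a random subset of $B\cup T$. This bounds each of
  the last two terms by $\eps/4$, whence $\abs b\le\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:finite}]
  Suppose that the conclusion fails, and take $0<\eps<\min\{1/3,\kappa/12\}$.
  Apply Lemma~\ref{lm:bias} with $h=0$, $\alpha=\gamma=1/2$, $k=k_0$,
  $I=\{1,\dots,k\}$ and
  \[
    f_i=\frac18\Bigl(r+\frac2{\sqrt k}\inner iu\Bigr),\qquad p=\frac14\sin r .
  \]
  Condition \eqref{eq:budget} holds because
  $[f]+\frac12\norm p_{(1)}=(\sqrt5+3)/8<2/3$. Hence $\abs b\le\eps$.

  Fix $S$ with $k/2$ elements and let $v=\A(f+p_S)$. The gradients at the
  origin of the components of $f+p_S$ are
  \[
    g_i=\frac18\Bigl(\frac2{\sqrt k}\,i,\;1+\frac2k\sum_{j\in S}i_j,\;0\Bigr).
  \]
  The vector $z=(\mathbf 1_S/\sqrt k,-1,0)$ has $\norm z^2=3/2$ and
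  $\inner{g_i}z=-1/8$ for all $i$. So every convex combination of the $g_i$ has
  squared norm at least $1/96$, and \eqref{eq:suff} gives
  $\inner{g_i}v\le-\kappa/96$ for all $i$. For the index $i$ which is $-1$ on
  $S$ and $1$ elsewhere, $\inner{g_i}v=-\frac18(a_S-a_{I\setminus S})(v)$.
  Averaging over $S$ we get $b\ge\kappa/12$, a contradiction.
\end{proof}

\section{Log-Lipschitz continuity of scalarization compatible directions}
\label{sec:comp}

Scalarization compatible directions are those obtained by weighting the
objectives, and they are the ones used in~\cite{GS} to prove full convergence
in the convex case. The direction $V_\sigma(x)$ need not be of this kind. We
show that compatibility can be restored at the price of the square root of a
logarithm, and that this price has to be paid.

\begin{theorem}\label{th:comp}
  Let $0<\sigma\le1/2$. There is a field $w:\R^n\to\R^n$ of scalarization
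  compatible $\sigma$-approximate steepest descent directions such that
  \[
    \norm{w(y)-w(z)}\le
    8Lt\,\sqrt{\frac1\sigma+\log_2\Bigl(1+\frac M{Lt}\Bigr)}
  \]
  whenever $\norm{y-z}=t>0$ and $\norm{\Lambda f(y)},\norm{\Lambda f(z)}\le M$.
\end{theorem}

\begin{proof}
  With the notation of the proof of Theorem~\ref{th:lip}, define
  \[
    w_0(x)=V_\sigma(x),\qquad r_j(x)=V_{1/4}(x,w_j(x)),\qquad w_{j+1}=w_j+r_j .
  \]
  Fix $x$, and let $\delta_j$ be the distance from $w_j=w_j(x)$ to $-U(x)$. By
  \eqref{eq:approx}, $\delta_0\le\norm{\Lambda f(x)}$. Let $r_j^*$ be the
  steepest descent direction at $x$ for the objectives
  $f_i+\inner{w_j}\cdot$. By Proposition~\ref{pr:known},
  $w_j+r_j^*\in-U(x)$ and $\norm{r_j^*}=\delta_j$. Since $r_j$ is
  $1/4$-approximate for these objectives,
  \[
    \norm{r_j-r_j^*}\le\delta_j/2,\qquad
    \phi_x(r_j)+\inner{w_j}{r_j}+\tfrac12\norm{r_j}^2\le0 .
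  \]
  The first inequality gives $\delta_{j+1}\le\delta_j/2$ and
  $\norm{r_j}\le3\delta_j/2$. Therefore $w_j(x)$ converges to a point
  $w(x)\in-U(x)$, and
  \begin{equation}\label{eq:tail}
    \norm{w(x)-w_j(x)}\le3\cdot2^{-j}\norm{\Lambda f(x)} .
  \end{equation}
  The second inequality and the sublinearity of $\phi_x$ show that
  $\phi_x(w_j)+\frac12\norm{w_j}^2$ does not increase with $j$. Hence $w(x)$ is
  $\sigma$-approximate.

  Write $\Delta$ for the difference between the values at $y$ and at $z$. By
  \eqref{eq:key},
  $\norm{\Delta r_j}^2+\inner{\Delta w_j}{\Delta r_j}\le6L^2t^2$, so
  $\norm{\Delta w_{j+1}}^2\le\norm{\Delta w_j}^2+12L^2t^2$. Together with
  Theorem~\ref{th:lip} and \eqref{eq:tail}, this yields
  \[
    \norm{\Delta w}\le Lt\sqrt{2/\sigma+12j}+6\cdot2^{-j}M .
  \]
  Take $j=\lceil\ell\rceil$, where $\ell=\log_2(1+M/(Lt))$. As $1/\sigma\ge2$,
  the right hand side is at most
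  $(\sqrt{12}+\sqrt{18})Lt\sqrt{1/\sigma+\ell}$.
\end{proof}

The proofs of Theorems~\ref{th:lip} and~\ref{th:comp} remain valid in a Hilbert
space and for any family of objectives with
$\sup_i\norm{\nabla f_i(x)}<\infty$, with suprema in place of maxima and with
$U(x)$ the closed convex hull. So they also apply to vector optimization, where
the objectives are the functions $\inner c{f(\cdot)}$ and $c$ ranges over a
compact set generating the dual of the ordering cone.

The term $1/\sigma$ in Theorem~\ref{th:comp} reflects
Proposition~\ref{pr:sigma}. Our last result shows that the logarithm is
necessary. It applies to every $\sigma<1$, because \eqref{eq:approx} implies
$\norm v\le2\norm{\Lambda f(x)}$. The proof uses the covering graphs of
Arzhantseva, Guentner and \v Spakula~\cite{AGS}, and Ball's inequality for
Markov chains~\cite{Ball}, which was applied to graphs of large girth
in~\cite{LMN}.

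\begin{proposition}\label{pr:log}
  For each $t\in(0,1)$ there are $n$, $m$ and $f$ satisfying \textbf{A1} and
  \textbf{A2} with $L=1$, with the following property. If $-v(x)\in U(x)$ and
  $\norm{v(x)}\le2\norm{\Lambda f(x)}$ for all $x$, then there are $y,z$ with
  $\norm{y-z}=t$, $\norm{\Lambda f(y)},\norm{\Lambda f(z)}\le1$ and
  \[
    \norm{v(y)-v(z)}\ge\frac{t\sqrt{\log_2(1/t)}}{1312}.
  \]
\end{proposition}

\begin{proof}
  We construct an example with $L=41$ and $\norm{y-z}=1$, and rescale it at the
  end. Let $K=\lceil\log_2(1/t)\rceil$ and $R=128\cdot4^K$.

  \emph{The points.} By~\cite{ES} there is a finite $2R$-regular graph with no
  cycle of length at most $R$. Let $E$ be its edge set and fix a vertex $o$.
  Let $X$ consist of the sets $x\subseteq E$ whose vertices of odd degree form
  the set $\{o\}\sd\{b(x)\}$ for some vertex $b(x)$, which is then unique.
  Identify sets with their indicator vectors in $\R^E$, so that
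  $\rho(x,y):=\abs{x\sd y}=\norm{x-y}^2$. If $e$ is an edge at $b(x)$, then
  $x\sd\{e\}\in X$ and $b(x\sd\{e\})$ is the other end of $e$.

  For $a\in X$ let $B_a=\{x\in X:\norm{x-a}\le2^K\}$. If $x\in B_a$, then
  $x\sd a$ contains no cycle, and its vertices of odd degree form the set
  $\{b(a)\}\sd\{b(x)\}$. Hence it is a path from $b(a)$ to $b(x)$, which is
  empty if $x=a$. Define $\pi_a:B_a\to B_a$ by $\pi_a x=x\sd\{e\}$, where $e$ is
  the last edge of this path, and $\pi_aa=a$. For $x,y\in B_a$, the union of
  the two paths contains no cycle, so they share an initial segment and no
  other edge. Consequently
  \begin{equation}\label{eq:tree}
    \pi_a^jx=\pi_a^{j'}y\quad\text{for some }j,j'\ge0
    \text{ with }j+j'=\rho(x,y).
  \end{equation}

  \emph{The objectives.} The Gaussian kernel is positive definite, so for
  $k=1,\dots,K$ there are unit vectors $\eta_k(x)\in\R^X$, $x\in X$, with
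  \[
    \inner{\eta_k(x)}{\eta_k(y)}=\exp\bigl(-\rho(x,y)/(128\cdot4^k)\bigr).
  \]
  The distance $\norm{\eta_k(x)-\eta_k(y)}$ is at most $1/8$ if
  $\rho(x,y)\le4^k$, and is larger than $1$ if $\rho(x,y)=128\cdot4^k$. For
  $x\in B_a$ let
  \[
    h^a_k(x)=2^{-k}\sum_{j=0}^{4^k-1}\eta_k(\pi_a^jx).
  \]
  Then
  \begin{equation}\label{eq:h}
    \norm{h_k^a(x)}\le2^k,\qquad\norm{h_k^a(x)-2^k\eta_k(x)}\le2^k/8 .
  \end{equation}
  By telescoping, $\norm{h_k^a(x)-h_k^a(\pi_ax)}\le2\cdot2^{-k}$. Using this
  and \eqref{eq:tree}, for $x,y\in B_a$ and $\rho=\rho(x,y)$ we get
  \[
    \sum_{k=1}^K\norm{h_k^a(x)-h_k^a(y)}^2\le
    4\sum_{k=1}^K\min\{4^k,\rho^24^{-k}\}\le\frac{32}3\rho\le11\norm{x-y}^2 .
  \]
  Extend $h^a=(h_1^a,\dots,h_K^a)$ to $X$ by Kirszbraun's theorem, and project
  its $k$-th component onto the ball of radius $2^k$. The result is
  $\sqrt{11}$-Lipschitz, and the first bound in \eqref{eq:h} now holds on all
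  of $X$.

  Let $\R^n=\R^E\times\R\times(\R^X)^K$, with $X$ placed in the first factor,
  and let
  \[
    g^a(x)=\bigl(0,\;40\norm{x-a},\;h^a(x)\bigr),\qquad a,x\in X .
  \]
  Each $g^a$ is $41$-Lipschitz on $X$ and its values are orthogonal to $X$.
  Theorem~\ref{th:wells}, with $c=0$, gives a function $f_a$ on $\R^n$ whose
  gradient is $41$-Lipschitz and equals $g^a$ on $X$. Our objectives are the
  $f_a$, $a\in X$.

  \emph{The field $v$ on $X$.} For $x\in X$ we have
  $\norm{\Lambda f(x)}\le\norm{g^x(x)}\le\frac54\,2^K$. Let $v$ be as in the
  statement, and write $-v(x)=\sum_a\lambda_ag^a(x)$ as a convex combination.
  Its second component satisfies
  $40\sum_a\lambda_a\norm{x-a}\le\frac52\,2^K$, so the indices $a$ with
  $x\notin B_a$ have total weight at most $1/16$. By \eqref{eq:h}, the
  component $u_k(x)=\sum_a\lambda_ah_k^a(x)$ of $-v(x)$ satisfies
  \begin{equation}\label{eq:u}
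    \norm{u_k(x)-2^k\eta_k(x)}\le2^k/8+2^{k+1}/16=2^k/4 .
  \end{equation}

  \emph{A random walk.} Let $Z_0$ be uniformly distributed in $X$, and let
  $Z_{s+1}=Z_s\sd\{e\}$, where $e$ is a uniformly random edge at $b(Z_s)$. The
  transition matrix is symmetric, and its eigenvalues $\mu\in[-1,1]$ satisfy
  $1-\mu^s\le s(1-\mu)$. Diagonalizing it we obtain Ball's inequality
  \[
    \E\norm{u_k(Z_s)-u_k(Z_0)}^2\le s\,\E\norm{u_k(Z_1)-u_k(Z_0)}^2 .
  \]
  Take $s=128\cdot4^k\le R$. With probability at least $1/2$, no edge is chosen
  twice in succession during the first $s$ steps. In that case the $s$ edges
  are distinct, because there are no short cycles, and so $\rho(Z_0,Z_s)=s$.
  Then \eqref{eq:u} gives $\norm{u_k(Z_s)-u_k(Z_0)}\ge2^k/2$. Therefore
  \[
    \E\norm{u_k(Z_1)-u_k(Z_0)}^2\ge\frac{4^k/8}{128\cdot4^k}=2^{-10}.
  \]
  Summing over $k$, we find $y,z\in X$ with $\norm{y-z}=1$ and
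  $\norm{v(y)-v(z)}\ge\sqrt K/32$.

  To conclude, replace $f$ by $(t^2/41)f(\cdot/t)$. This makes $L=1$,
  multiplies distances by $t$, and multiplies gradients and directions by
  $t/41$. Since $2^K\le2/t$, we have $\norm{\Lambda f}\le1$ on $tX$, and the
  stated bound follows from $41\cdot32=1312$.
\end{proof}

\end{document}
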